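# ON THE POINTS OF UNBIASEDNESS OF RANDOMIZED KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Rychlik's randomized kernel estimate is unbiased wherever the density satisfies a Dini-type condition. We ask whether it is unbiased somewhere for every continuous density. We keep Rychlik's assumptions on the kernel $K$ and on the sample sizes. For bandwidths with $a_n/a_{n-1}\to1$, the answer is positive if and only if $e^\tau K(e^\tau)$ is absolutely continuous and its derivative satisfies a Hölder condition in $L^1$. The points of unbiasedness then have Hausdorff dimension one in every interval. Otherwise, for a typical continuous density, the estimate is integrable at no point. For bandwidths decreasing at least geometrically, the answer is positive for every kernel. The same Hölder condition characterizes the kernels of this class for which Bourgain's theorem on finite vertical variation holds.

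*Mathematics Subject Classification*: Primary 62G07; Secondary 42A85, 28A78.

*Key words and phrases*: unbiased estimate, randomized estimate, kernel function, Bourgain point, Hausdorff dimension.

**1. Introduction and notation.** By a theorem of Rosenblatt [16], a sample of fixed size does not allow unbiased estimation of a general continuous density. Rychlik [18] avoided this obstacle by drawing the bandwidth and the sample size at random. The device was later rediscovered in Monte Carlo simulation by McLeish [9] and Rhee and Glynn [15] (see Jacob and Thiery [5] for the history). Rychlik proved unbiasedness at the points where the density satisfies a condition of Dini type. Such conditions can fail at all points of a continuous function (cf. Mazurkiewicz [8]). It is therefore natural to ask: *does the estimate have at least one point of unbiasedness, whatever the density?*

The question leads to harmonic analysis. Bourgain [1], [2] proved that the Poisson integral of a positive measure has finite variation along a set of radii of Hausdorff dimension one. By an example of Rudin [17], such a set may be Lebesgue null. Bourgain's points were studied further by Mozolyako [10]. The theorem was extended to half-spaces by O'Neill [14], to smooth domains by Mozolyako and Havin [11], and to Lipschitz domains by Müller and Riegler [12] and Fromherz, Müller and Riegler [4] (see also Fromherz [3]). These works concern harmonic functions. We need to know for which *kernels* the theorem is true, and we are not aware of an earlier necessary condition. Below we give a necessary and sufficient one within Rychlik's class of kernels.

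Let $X_1,X_2,\ldots$ be independent observations with density $f$ and distribution function $F$. As in [18], a *kernel* is a symmetric probability density $K$, nonincreasing on $(0,\infty)$, with support $[-1,1]$ and $\int K^2=A^2<\infty$. We take it right-continuous on $(0,\infty)$. Monotonicity gives

$$K(s)\le A|s|^{-1/2}. \tag{1}$$

Fix bandwidths $a_0>a_1>\dots$ tending to zero, positive integers $k_n$, and an index $N$, independent of the observations, with $P(N=n)=p_n>0$ for $n\ge1$. Put $K_n(t)=K(t/a_n)/a_n$. Rychlik's estimate is $\hat f_N$, where

$$\hat f_n(x)=\frac1{k_n}\sum_{i=1}^{k_n}\Big(K_0+\frac{K_n-K_{n-1}}{p_n}\Big)(x-X_i).$$

His assumption on the sample sizes reads

$$\sum_{n=1}^\infty b_nc_n<\infty,\qquad b_n=1-\frac{a_n}{a_{n-1}},\quad c_n=\big(k_n\min\{a_{n-1}-a_n,a_n\}\big)^{-1/2}. \tag{2}$$

For unbounded densities we use the stronger assumption

$$\sum_{n=1}^\infty (k_na_n)^{-1/2}<\infty. \tag{3}$$

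Neither involves the $p_n$, so both allow $Ek_N$ to be arbitrarily close to 1.

We study the *set of unbiasedness*

$$U(f)=\{x:\ F'(x)\text{ exists and is finite},\ E|\hat f_N(x)|<\infty,\ E\hat f_N(x)=F'(x)\}.$$

For continuous $f$ we have $F'=f$ everywhere.

We write TV for total variation, $g^-=\max\{-g,0\}$, and

$$Q_hu(x)=\int K(s)u(x-hs)\,ds,\qquad V_mu=\sum_{n=1}^m|Q_{a_n}u-Q_{a_{n-1}}u|,\qquad Vu=\lim_{m\to\infty}V_mu.$$

Let $Wu(x)$ be the total variation of $h\mapsto Q_hu(x)$ on $(0,\infty)$. Clearly $Vu\le Wu$, and $Vu\le La_0$ if $u$ is Lipschitz with constant $L$.

Finally, $\mathcal D$ is the set of continuous densities vanishing at infinity, with the complete separable metric given by $\|\cdot\|_1+\|\cdot\|_\infty$. A property is *typical* if it holds on a residual set. The letter $C$ denotes constants which may change from line to line.

**2. Results and discussion.** Let $\psi(\tau)=e^\tau K(e^\tau)$ for $\tau\in\mathbb R$. For every kernel,

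$$\operatorname{TV}(\psi)\le\int_0^\infty K(s)\,ds+\int_0^\infty s\,|dK(s)|=1.$$

The decisive condition is that, for some $\gamma\in(0,1]$,

$$\operatorname{TV}\big(\psi(\cdot+\delta)-\psi\big)\le C\delta^\gamma,\qquad 0<\delta\le1. \tag{4}$$

Under (4), $\psi$ is the limit in variation of its mollifications. Thus (4) says that $\psi$ is absolutely continuous and $\|\psi'(\cdot+\delta)-\psi'\|_1=O(\delta^\gamma)$.

PROPOSITION 1. *Suppose that $K$ satisfies (4), or that $\limsup a_n/a_{n-1}<1$. Let $f$ be a density and $J$ a nonempty open interval. If (3) holds, or if (2) holds and $f$ is bounded on $J$, then $U(f)\cap J$ has Hausdorff dimension one.*

PROPOSITION 2. *Suppose that $a_n/a_{n-1}\to1$ and that $K$ does not satisfy (4). Then a typical $f\in\mathcal D$ has $Vf(x)=\infty$ and $E|\hat f_N(x)|=\infty$ for every $x\in\mathbb R$, whatever the $k_n$ and $p_n$.*

Together they give our main result.

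PROPOSITION 3. *If $a_n/a_{n-1}\to1$ and (2) holds, then the following are equivalent:*

(i) *$U(f)\neq\emptyset$ for every continuous density $f$;*

(ii) *for every continuous density $f$, the set $U(f)$ has Hausdorff dimension one in every nonempty open interval;*

(iii) *$K$ satisfies (4).*

Condition (4) holds with $\gamma=1$ when $\psi$ is absolutely continuous and $\psi'$ has bounded variation. This covers the triangular and Epanechnikov kernels and all the power kernels considered in [18]. On the other hand, (4) makes $\psi$ Hölder continuous, so it fails for the rectangular kernel.

Slowly decreasing bandwidths are recommended in [18] because they save observations. For the rectangular kernel the saving has a price. With $a_n=2^{-n}$ and (2), every density has a one-dimensional set of unbiasedness in every interval. With $a_n=1/(n+1)$, a typical continuous density has no point of unbiasedness, however large the samples are.

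The power $\delta^\gamma$ cannot be replaced by a general Dini modulus. Start from the kernel proportional to $(1-x^2)_+^3$, add to its $\psi$ the function

$$\eta\,\chi(\tau)\sum_{j\ge1}j^{-3}2^{-j}\sin(2^j\tau),$$

and normalize. Here $\chi\ge0$ is a nonzero smooth function with compact support in $(-\infty,0)$. For small $\eta>0$ we obtain a $C^1$ kernel whose derivative has modulus of continuity $O(\ln^{-2}(1/\delta))$. The Fourier transform of $\psi'$ at $2^j$ has exact order $j^{-3}$, whereas (4) would make it $O(2^{-j\gamma})$. Hence Proposition 2 applies to this kernel.

Dimension one cannot be improved to positive measure, and the good points must depend on the density.

PROPOSITION 4. *For any kernel and any $a_n,k_n,p_n$, a typical pair $(f_1,f_2)\in\mathcal D^2$ satisfies $U(f_1)\cap U(f_2)=\emptyset$, and a typical $f\in\mathcal D$ has $U(f)$ of Lebesgue measure zero.*

The analytic content of Propositions 1 and 2 can be stated without reference to estimation.

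COROLLARY 1. *For a kernel $K$ and a density $f$, consider the set of $x$ at which $h\mapsto Q_hf(x)$ has finite variation on $(0,1]$. If (4) holds, this set has Hausdorff dimension one in every nonempty open interval, for every $f$. If (4) fails, it is empty for a typical $f\in\mathcal D$.*

For smooth kernels, the first half of Corollary 1 should be regarded as Bourgain's. Our proof of Proposition 1 also uses the central idea of [2] and [11], which is to tilt a measure slightly in the direction in which the averages of $f$ decrease. We carry it out with a Markov chain on dyadic grids, independently of the kernel, and this lets us reach rough kernels. The main new step is the converse, Proposition 2. Its test function is a discrete version of a fractional derivative, of very small order, of a point mass.

Proposition 4 is a complement in the spirit of the examples of Rudin [17] and Jones [6]. It uses the known device of orthogonal increments (cf. Nadirashvili [13]).

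We do not settle the case where (4) fails and $\liminf a_n/a_{n-1}<\limsup a_n/a_{n-1}=1$.

**3. Proofs.** We first reduce unbiasedness to finiteness of $Vf$, following the decomposition used in [18].

LEMMA 1. (a) *If $f$ is bounded and $Vf(x)=\infty$, then $E|\hat f_N(x)|=\infty$.*

(b) *Let $F'(x)$ exist and be finite, and let $Vf(x)<\infty$. If (3) holds, or if (2) holds and $f$ is bounded near $x$, then $x\in U(f)$.*

Proof. Write $q_n=Q_{a_n}f(x)$. Part (a) follows from

$$E|\hat f_N(x)|\ge\sum_n|p_nq_0+q_n-q_{n-1}|\ge Vf(x)-q_0 .$$

In (b), the quotients $[F(x+t)-F(x-t)]/(2t)$, $t>0$, are bounded and tend to $F'(x)$ as $t\to0$. Both $K$ and $K^2/A^2$ are mixtures of uniform densities on intervals $[-s,s]$, $0<s\le1$. Hence $Q_hf(x)$ is continuous in $h$, $q_n\to F'(x)$, and $EK_n(x-X_1)^2\le C/a_n$.

Let $s_n$ be the standard deviation of $k_n^{-1}\sum_{i\le k_n}(K_n-K_{n-1})(x-X_i)$. Then

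$$E|\hat f_N(x)|\le q_0+Vf(x)+\sum_ns_n,\qquad s_n\le C(k_na_n)^{-1/2},$$

which gives integrability under (3). For the other case, write

$$K_n(t)-K_{n-1}(t)=b_nK_n(t)-a_{n-1}^{-1}[K(t/a_{n-1})-K(t/a_n)].$$

The square of the bracket is at most $K(t/a_{n-1})^2-K(t/a_n)^2$, so $\|K_n-K_{n-1}\|_2\le2Ab_nc_n\sqrt{k_n}$. If $f$ is bounded near $x$, then $s_n\le Cb_nc_n$ for large $n$, and (2) gives integrability. In both cases

$$E\hat f_N(x)=\sum_n(p_nq_0+q_n-q_{n-1})=F'(x).\qquad\blacksquare$$

**Proof of Proposition 1.** Let $T(x)=(1-|x|)_+$ and $T_{j,i}(x)=T(2^jx-i)$ for $j\ge0$, $i\in\mathbb Z$. We call $2i-1,2i,2i+1$ the *children* of $i$. Put $\pi(i,2i)=\frac12$, $\pi(i,2i\pm1)=\frac14$, and $\pi(i,l)=0$ otherwise. Then

$$T_{j,i}=2\sum_l\pi(i,l)T_{j+1,l},\qquad 2\sum_i\pi(i,l)=1,\qquad\sum_iT_{j,i}=1. \tag{5}$$

The local averages $z_{j,i}=2^j\int T_{j,i}f$ therefore satisfy $z_{j,i}=\sum_l\pi(i,l)z_{j+1,l}$. Let $d_{j,i}$ be the difference between the largest and the smallest $z_{j+1,l}$ over the children $l$ of $i$.

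LEMMA 2. *For every $\sigma\in(0,\frac14)$ there are numbers $0<\mu_{j,i}\le2^{-j(1-\sigma)}$ and a Borel measure $\nu$, positive on every nonempty open interval, such that*

$$\sum_{j,i}\mu_{j,i}d_{j,i}<\infty, \tag{6}$$

$$\nu\big([l2^{-j},(l+1)2^{-j}]\big)\le C(1+|l-i|)^\sigma\mu_{j,i}\quad\text{for all }j,i,l. \tag{7}$$

Proof. Define $\varepsilon$ by $(1+\varepsilon)/(1-\varepsilon)=2^\sigma$. Obtain $\pi_j(i,\cdot)$ from $\pi(i,\cdot)$ by moving mass $\varepsilon/4$ from a child with the largest $z_{j+1,l}$ to a child with the smallest, making no change if $d_{j,i}=0$. Then

$$(1-\varepsilon)\pi\le\pi_j\le(1+\varepsilon)\pi,\qquad\sum_l\pi_j(i,l)z_{j+1,l}=z_{j,i}-\frac\varepsilon4d_{j,i}.$$

Start a Markov chain $(I_j)$ with transitions $\pi_j$ from each integer, and add up the laws of these chains. Let $\mu_{j,i}$ be the resulting mass of $\{I_j=i\}$. Thus $\mu_{0,i}=1$ and $\mu_{j+1,l}=\sum_i\mu_{j,i}\pi_j(i,l)$. The sum $\sum_i\mu_{j,i}z_{j,i}$ is nonnegative, equals 1 for $j=0$, and decreases by $\frac\varepsilon4\sum_i\mu_{j,i}d_{j,i}$ from level $j$ to level $j+1$. This proves (6).

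We claim that $\frac12\le\mu_{j,i+1}/\mu_{j,i}\le2$. If this holds at level $j$, then

$$\tfrac34\,2^{-\sigma}\le\mu_{j+1,2i\pm1}/\mu_{j+1,2i}\le\tfrac32\,2^\sigma .$$

Since $2^\sigma<\frac43$, the claim follows by induction.

Iterating the recursion and using (5), we get, for $0\le r\le j$,

$$(1-\varepsilon)^r\min_{i'}\mu_{j-r,i'}\le2^r\mu_{j,i}\le(1+\varepsilon)^r\max_{i'}\mu_{j-r,i'}, \tag{8}$$

where $i'$ runs over the integers with $|i'-2^{-r}i|<1$. Taking $r=j$ gives $0<\mu_{j,i}\le2^{-j(1-\sigma)}$.

Given $i$ and $l$, take the least $r\ge0$ with $|l-i|\le2^r$. If $r\le j$, the indices occurring in (8) for $i$ and for $l$ differ by at most 2, so $\mu_{j,l}\le4\cdot2^{\sigma r}\mu_{j,i}$. If $r>j$, then (8), taken back to level zero, gives $\mu_{j,l}\le2^{\sigma j}\mu_{j,i}$. In both cases

$$\mu_{j,l}\le8(1+|l-i|)^\sigma\mu_{j,i}.$$

The limit $\xi=\lim2^{-j}I_j$ exists, and $|\xi-2^{-j}I_j|\le2^{-j}$. Let $\nu$ be the image measure under $\xi$. It gives mass at least $\mu_{j,i}$ to $[(i-1)2^{-j},(i+1)2^{-j}]$, and at most $\mu_{j,l-1}+\dots+\mu_{j,l+2}$ to the interval in (7). ∎

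In particular,

$$\nu(I)\le C|I|^{1-\sigma}\quad\text{for all intervals of length }|I|\le1. \tag{9}$$

Call $\alpha$ an *atom* if it vanishes off $[-1,1]$, is Lipschitz with constant 4, and has integral zero. Put

$$\|u\|_{(\sigma)}=\sum_{l\in\mathbb Z}(1+|l|)^\sigma\sup_{[l,l+1]}|u|.$$

LEMMA 3. *Suppose that (4) holds or that $\limsup a_n/a_{n-1}<1$. For all sufficiently small $\sigma>0$ there is $C$ such that, for all atoms $\alpha$ and all $j\ge0$,*

$$\Big\|\sum_n|Q_{2^ja_n}\alpha-Q_{2^ja_{n-1}}\alpha|\Big\|_{(\sigma)}\le C.$$

*Under (4), neither $C$ nor the range of $\sigma$ depends on the bandwidths.*

Proof. Assume (4). For every $x$ we have $W\alpha(x)\le\operatorname{TV}(\alpha)\le8$. For $|x|\ge2$, since $\int\alpha=0$,

$$Q_h\alpha(x)=\int_{-1}^1\alpha(y)\Big[\frac{\psi(\ln|x-y|-\ln h)}{|x-y|}-\frac{\psi(\ln|x|-\ln h)}{|x|}\Big]dy.$$

By (4), the variation of the bracket in $h$ is at most $C|x|^{-2}+C|x|^{-1-\gamma}$. Hence $\|W\alpha\|_{(\sigma)}\le C$ for $\sigma<\gamma$, which suffices.

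Now assume the condition on the bandwidths, and let $\sigma\le\frac14$. For $h\le1$, the function $Q_h\alpha-\alpha$ vanishes off $[-2,2]$ and is bounded by $4h$. Thus $\|Q_h\alpha-\alpha\|_{(\sigma)}\le Ch$.

For $h>1$, the function $Q_h\alpha$ vanishes off $[-2h,2h]$, and $|Q_h\alpha|\le Ch^{-1/2}$ by the Schwarz inequality. Moreover, for $l\ge2$, monotonicity of $K$ and $\int\alpha=0$ give

$$\sup_{[l,l+1]}|Q_h\alpha|\le\frac Ch\Big[K\Big(\frac{l-1}h\Big)-K\Big(\frac{l+2}h\Big)\Big].$$

By (1), these bounds sum to at most $Ch^{-1}K(1/h)\le Ch^{-1/2}$. The negative half-line is treated in the same way. Hence $\|Q_h\alpha\|_{(\sigma)}\le Ch^{-1/4}$.

With $h_n=2^ja_n$, the norm in the lemma is therefore at most

$$\|\alpha\|_{(\sigma)}+C\sum_{n\ge0}\min\{h_n,h_n^{-1/4}\}.$$

This is bounded uniformly in $j$, because $\sup_n a_n/a_{n-1}<1$. ∎

We may assume that $J$ is bounded. Fix a small $\sigma$ and take $\nu$ from Lemma 2. The functions $f_j=\sum_iz_{j,i}T_{j,i}$ tend to $f$ in $L^1$, since the maps $f\mapsto f_j$ are contractions of $L^1$ and convergence is clear for continuous functions of compact support. By (5),

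$$f_{j+1}(x)-f_j(x)=\sum_i\sum_l2\pi(i,l)(z_{j+1,l}-z_{j,i})T_{j+1,l}(x)=\sum_id_{j,i}\,\alpha_{j,i}(2^jx-i).$$

Here each $\alpha_{j,i}$ is an atom. Indeed, it has integral zero, vanishes off $[-1,1]$, and interpolates linearly, at the multiples of $\frac12$, values of modulus at most 1. Lemma 3 and (7) give

$$\int V[\alpha_{j,i}(2^j\cdot-\,i)]\,d\nu\le C\mu_{j,i}.$$

Also $Vf_0\le a_0$, because $f_0$ is Lipschitz with constant 1. By (1) and (9), $\sup_y\int K_n(x-y)\,\nu(dx)<\infty$ for each $n$, so $Q_{a_n}f_j\to Q_{a_n}f$ in $L^1(\nu)$. Consequently, for every $m$,

$$\int_JV_mf\,d\nu=\lim_{j\to\infty}\int_JV_mf_j\,d\nu\le a_0\nu(J)+C\sum_{j,i}\mu_{j,i}d_{j,i}. \tag{10}$$

By (6), $Vf$ is finite $\nu$-almost everywhere on $J$.

We next show that $F$ is differentiable $\nu$-almost everywhere. Integration with respect to $\nu$, together with (6) and (7), shows that for $\nu$-almost every $x$,

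$$\sum_j\ \sum_{i:\,|i-2^jx|\le L}d_{j,i}<\infty\quad\text{for all }L.$$

Fix such an $x$ and put $i_j=\lfloor2^jx\rfloor$. Since $i_{j+1}$ is a child of $i_j$, the sequence $z_{j,i_j}$ has a finite limit $z$. Any two consecutive integers are children of a common index. Hence, for every $L$,

$$\max_{|i-2^jx|\le L}|z_{j,i}-z|\to0 .$$

Given $L>3$ and a small $t\ne0$, choose $j$ with $L\le2^j|t|<2L$. The indicator of the interval with endpoints $x$ and $x+t$ lies between two sums of functions $T_{j,i}$ with $|i-2^jx|\le2L+1$. The lower sum has at least $2^j|t|-3$ terms, and the upper one has at most $2^j|t|+3$. Thus all limit points of $[F(x+t)-F(x)]/t$ as $t\to0$ lie between $(1-3/L)z$ and $(1+3/L)z$. It follows that $F'(x)=z$.

By Lemma 1(b), $U(f)$ contains $\nu$-almost all of $J$, and $\nu(J)>0$. By (9) and the mass distribution principle, $\dim(U(f)\cap J)\ge1-\sigma$. Letting $\sigma\to0$ completes the proof. ∎

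**Proof of Proposition 2.** For a bounded continuous $g$ and a finite set $S=\{h_0>\dots>h_p\}\subset(0,\infty)$, put

$$w_Sg=\sum_{i=1}^p|Q_{h_i}g-Q_{h_{i-1}}g|.$$

These functions are continuous, increase with $S$, and have supremum $Wg$. Therefore, if $Wg$ strictly exceeds a continuous function on a compact set, so does some $w_Sg$.

The failure of (4) is used only in the next lemma.

LEMMA 4. *If (4) fails, then for every $R>0$ there are a continuous periodic function $g$ of mean zero, a finite set $S\subset(0,\infty)$ and $\theta>0$ such that $w_Sg\ge Rg^-+\theta$ everywhere.*

Proof. Let $\varphi_i(x)=2^iT(2^ix)$. For $\lambda\in(1,\frac32]$, to be chosen below, and integers $1\le j<r$, put

$$B_j=\varphi_0+(\lambda-1)\sum_{i=1}^j\lambda^{i-1}\varphi_i,\qquad G=G_{j,r}=\lambda^j\varphi_r-B_j.$$

The function $G$ is even, vanishes off $[-1,1]$, and has integral zero. Call $x\in[-1,1]$ *bad* for $G$ if $WG(x)\le RG^-(x)$. We shall find $j,r$ for which there are no bad points.

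*Step 1: bad points stay away from the origin.* Given $x\in[-1,1]$, let $l$ be the largest integer with $l\le j$ and $|x|\le2^{-l}$, and put $\Lambda=(2\lambda)^l$. As $\varphi_i(x)=0$ for $l<i\le j$,

$$G^-(x)\le B_j(x)\le1+2(\lambda-1)\Lambda. \tag{11}$$

To bound $WG(x)$ from below, we introduce the averaged kernel

$$H(s)=\frac1{\ln2}\int_4^8K(s/h)\frac{dh}{h^2}=\frac1{|s|\ln2}\int_{|s|/8}^{|s|/4}K(t)\,dt .$$

It is a symmetric probability density, nonincreasing on $(0,\infty)$ and Lipschitz on $[\frac14,\infty)$, and $\kappa=H(2)>0$. Let

$$v_i=\int2^lH(2^l(x-y))\varphi_i(y)\,dy .$$

This is the average of $Q_h\varphi_i(x)$ over $2^{2-l}\le h\le2^{3-l}$ with respect to $dh/(h\ln2)$. We have

$$0\le v_i\le2^i,\qquad v_r\ge\kappa2^l,\qquad v_i-v_r\le C2^{2l-i}\quad(l<i\le j).$$

For $i=l+1$, the last inequality follows from the first. For $i\ge l+2$, it follows from the Lipschitz property of $H$, because $|x|>2^{-l-1}$, and so $2^l|x-y|\ge\frac14$ whenever $|y|\le2^{-i}$.

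Since $Q_hG(x)\to0$ as $h\to\infty$, the variation $WG(x)$ is at least any average of the values $Q_hG(x)$. Therefore

$$\begin{aligned}
WG(x)&\ge\lambda^jv_r-v_0-(\lambda-1)\sum_{i=1}^j\lambda^{i-1}v_i\\
&=\lambda^lv_r-v_0-(\lambda-1)\sum_{i=1}^l\lambda^{i-1}v_i-(\lambda-1)\sum_{i=l+1}^j\lambda^{i-1}(v_i-v_r)\\
&\ge[\kappa-C_1(\lambda-1)]\Lambda-1.
\end{aligned} \tag{12}$$

The constant $C_1$ depends only on $K$, because $\lambda/2\le\frac34$.

Now fix $\lambda$ with $(C_1+2R)(\lambda-1)\le\kappa/2$. By (11) and (12), a bad point has $\Lambda\le L:=2(R+1)/\kappa$. If $2^j>L$, this forces $l<j$. Every bad point then satisfies

$$|x|\ge\frac1{2L},\qquad WG(x)\le L':=R(1+L). \tag{13}$$

*Step 2: if every $G_{j,r}$ has a bad point, then (4) holds.* Fix $j$ with $2^j>L$, and let $x_r>0$ be bad for $G_{j,r}$. Along a subsequence, $x_r\to x\in[1/(2L),1]$. Put $h=xe^{-\tau}$. Whenever $K$ is continuous at $e^\tau$,

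$$Q_hG_{j,r}(x_r)\to Z(\tau):=\frac{\lambda^j}x\psi(\tau)-\beta(\tau),\qquad\beta(\tau)=\int K(s)B_j(x-sxe^{-\tau})\,ds .$$

The function $Z$ is right-continuous, and convergence holds outside a countable set. So (13) yields $\operatorname{TV}(Z)\le L'$.

For $s\ne0$, the function $\beta_s(\tau)=B_j(x-sxe^{-\tau})$ has derivative $tB_j'(x-t)$, where $t=sxe^{-\tau}$ is monotone in $\tau$. This expression vanishes for $|t|>2$, and $\operatorname{TV}(B_j')\le4(4\lambda)^j$. Hence $\operatorname{TV}(\beta_s')\le C6^j$, and

$$\operatorname{TV}(\beta(\cdot+\delta)-\beta)\le\sup_{s\ne0}\|\beta_s'(\cdot+\delta)-\beta_s'\|_1\le C6^j\delta .$$

Since $\psi=x\lambda^{-j}(Z+\beta)$ and $x\le1$, we obtain

$$\operatorname{TV}(\psi(\cdot+\delta)-\psi)\le(2L'+C)\lambda^{-j}\quad\text{for }0<\delta\le6^{-j}.$$

This holds for all large $j$, with constants independent of $j$. It gives (4) with $\gamma=\ln\lambda/\ln6$.

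*Step 3: periodization.* As (4) fails, some $G=G_{j,r}$ has no bad points. Then $w_{S_0}G>RG^-$ on $[-1,1]$ for some finite $S_0$. Take $D>2+\max S_0$ and put

$$g=\sum_{m\in\mathbb Z}G(\cdot-mD).$$

On the intervals $[mD-1,mD+1]$ we have $Wg\ge w_{S_0}g>Rg^-$.

Let $x$ be at distance $d>0$ from the union of these intervals. Then $Q_hg(x)=0$ for $h<d$. On the other hand, $Q_{d+1/2}\,g(x)<0$, because $G(y)<0$ for $\frac12<|y|<1$ and $K>0$ on $(-1,1)\setminus\{0\}$. So $Wg(x)>0=Rg^-(x)$.

Thus $Wg>Rg^-$ everywhere. Compactness of a period provides $S$ and $\theta$. ∎

We shall superpose such functions on widely separated scales. For continuous periodic $g$ of mean zero, put $Q_0g=g$ and $Q_\infty g=0$. Then $w_Sg$ is defined for finite $S\subset[0,\infty]$. Call $S=\{h_0>\dots>h_p\}$ *attainable* if there are numbers $M_m\to\infty$ and indices $n_i(m)\to\infty$ with $M_ma_{n_i(m)}\to h_i$ for each $i$.

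If $a_n/a_{n-1}\to1$, every finite $S\subset(0,\infty)$ is attainable. It suffices to take $M_m=m$ and let $n_i(m)$ be the first $n$ with $ma_n\le h_i$.

LEMMA 5. *Let $g$ be real, continuous, periodic and of mean zero, and let $S$ be attainable. Let $u,v$ be continuous complex functions, $J$ a compact interval, $n\ge0$ and $\eta>0$. Then there are $M$ and $n'$ such that $\tilde u(x)=u(x)+v(x)g(Mx)$ satisfies*

$$V_{n'}\tilde u(x)\ge V_nu(x)+|v(x)|\,(w_Sg)(Mx)-\eta,\qquad x\in J.$$

Proof. For fixed $a>0$, the functions $s\mapsto K(s)v(x-as)$, $x\in J$, form a compact subset of $L^1$. Approximate $g$ uniformly by trigonometric polynomials without constant term and apply the Riemann–Lebesgue lemma. This shows that $Q_a[v\,g(M\cdot)]\to0$ uniformly on $J$ as $M\to\infty$. Hence $V_n\tilde u\to V_nu$ uniformly on $J$. The same argument gives $\|Q_hg\|_\infty\to0$ as $h\to\infty$, so $h\mapsto Q_hg$ is continuous on $[0,\infty]$ in the supremum norm.

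Take $M=M_m$. Since $a_{n_i(m)}\to0$,

$$Q_{a_{n_i(m)}}\tilde u(x)=u(x)+v(x)(Q_{h_i}g)(M_mx)+o(1)$$

uniformly on $J$. For large $m$ we have $n<n_0(m)<\dots<n_p(m)$. The triangle inequality gives the assertion with $n'=n_p(m)$. ∎

LEMMA 6. *Let $d\in\{1,2\}$. Suppose that for every compact interval $J$ and every $R$ there are continuous real functions $u_1,\dots,u_d$, bounded in modulus by 1, with $\sum_iVu_i>R$ on $J$. Then a typical $(f_1,\dots,f_d)\in\mathcal D^d$ satisfies $\sum_iVf_i=\infty$ everywhere.*

Proof. It is enough to show that, for each $J$ and $R$, the tuples with $\sum_iVf_i>R$ on $J$ form an open dense set. By compactness, such a tuple satisfies the same inequality with some $V_m$ in place of $V$. Since $V_m$ is continuous in the supremum norm, the set is open.

Strictly positive Lipschitz densities are dense in $\mathcal D$, as convolution with normal densities shows. Take such $f_i$, and a continuous $\chi:\mathbb R\to[0,1]$ of compact support, equal to 1 within distance $a_0$ of $J$. For small $\eta>0$, the functions $f_i+\eta\chi u_i$ are positive, have integrals at most 2, and after normalization are as close to $f_i$ as we wish. The choice of $\eta$ does not depend on the $u_i$. On $J$, the values of $V$ for the normalized functions sum to at least

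$$\tfrac12\Big(\eta\sum_iVu_i-\sum_iVf_i\Big).$$

The $Vf_i$ are bounded, so this exceeds $R$ for suitable $u_i$. ∎

We now verify the hypothesis of Lemma 6 for $d=1$. Fix $J$ and $R$, and take $g,S,\theta$ from Lemma 4. Multiplying $g$ and $\theta$ by a constant, we may assume that $|g|\le\frac18$. Let $\rho(y)=(2-|y+1|)_+$. Put $\rho_s(y)=\rho(y)$ for even $s$, and $\rho_s(y)=-\rho(-y)$ for odd $s$. For an even $m\ge2R/\theta$, define

$$u_0=0,\qquad u_{s+1}(x)=u_s(x)+\rho_s(u_s(x))\,g(M_sx),\quad0\le s<m .$$

Choose the $M_s$ successively by Lemma 5, with $\eta=1/m$. Writing $y_s=u_s(x)$, we get

$$Vu_m(x)\ge\sum_{s<m}|\rho_s(y_s)|\,[Rg^-(M_sx)+\theta]-1,\qquad x\in J. \tag{14}$$

We have $|y_{s+1}-y_s|\le\frac14$. Since $|\rho_s(y)|\le3-|y|$ on $[-3,3]$, also $|u_s|\le3$ everywhere. There are two cases.

Suppose that $|y_s|\le2$ for all $s\le m$, and let $s<m$ be even. If $y_s\le0$, then $|\rho_s(y_s)|\ge1$. Otherwise $y_{s+1}\in[-\frac14,2]$, and $|\rho_{s+1}(y_{s+1})|\ge\frac34$. The sum in (14) is thus at least $3m\theta/8\ge3R/4$.

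Suppose instead that $|y_t|>2$ for some $t\le m$. Then there is $t'<t$ with $|y_{t'}|\le\frac54$ and $|y_s|\ge1$ for $t'\le s\le t$. For $|y|\ge1$ we have $y\rho_s(y)\le0$. Hence, for $t'\le s<t$,

$$|y_{s+1}|-|y_s|=-|\rho_s(y_s)|\,g(M_sx)\le|\rho_s(y_s)|\,g^-(M_sx).$$

Summing, we see again that the sum in (14) is at least $3R/4$.

So $|u_m/3|\le1$ and $V(u_m/3)\ge R/4-1/3$ on $J$. As $R$ is arbitrary, Lemmas 6 and 1(a) complete the proof. ∎

**Proof of Proposition 3.** A continuous density is bounded on bounded intervals, so Proposition 1 gives (iii)⇒(ii). The implication (ii)⇒(i) is trivial. Proposition 2 and the Baire theorem give (i)⇒(iii). ∎

**Proof of Proposition 4.** The Fourier transform $\widehat K$ is continuous, equals 1 at zero, and vanishes at infinity. Hence $\widehat K(h)\ne\widehat K(2h)$ for some $h>0$. Put

$$g(x)=\tfrac12(\cos x+\cos2x),\qquad S=\{\infty,h,0\}.$$

If $w_Sg(x)=0$, then $g(x)=Q_hg(x)=0$. This forces $\cos x=\cos2x=0$, which is impossible. So $w_Sg\ge\theta$ for some $\theta>0$.

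The set $S$ is attainable for any bandwidths. Indeed, take $n_0(m)=m$, choose $n_1(m)$ and $n_2(m)$ so that $a_{n_1(m)}/a_m\to0$ and $a_{n_2(m)}/a_{n_1(m)}\to0$, and put $M_m=h/a_{n_1(m)}$.

Given a compact interval $J$ and $m\ge1$, let $u_0=1$ and

$$u_{s+1}(x)=u_s(x)\big[1+\mathrm i\,m^{-1/2}g(M_sx)\big],\qquad0\le s<m,$$

where $\mathrm i^2=-1$ and the $M_s$ are chosen by Lemma 5 with $\eta=1/m$. Then

$$1\le|u_s|^2\le(1+1/m)^m<4,\qquad Vu_m\ge\theta\sqrt m-1\quad\text{on }J.$$

Lemma 6, applied to the real and imaginary parts of $u_m/2$, shows that $Vf_1+Vf_2\equiv\infty$ for a typical pair. Lemma 1(a) now gives the first assertion.

For the second, we use Mycielski's theorem (see Kechris [7, Theorem 19.1]). It states that if $O$ is a nonempty Polish space without isolated points and $\mathcal R\subset O^2$ is residual, then there is an uncountable subset of $O$ whose pairs of distinct elements all belong to $\mathcal R$.

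The map $(f,x)\mapsto Vf(x)$ is lower semicontinuous on $\mathcal D\times\mathbb R$. Hence the set $\mathcal E$ of those $f\in\mathcal D$ for which $\{Vf<\infty\}$ has positive Lebesgue measure is Borel. If it were not meagre, it would be residual in a nonempty open set $O\subset\mathcal D$. Apply Mycielski's theorem to

$$\mathcal R=\{(f_1,f_2)\in(O\cap\mathcal E)^2:\ Vf_1+Vf_2\equiv\infty\}.$$

It yields uncountably many disjoint Borel subsets of $\mathbb R$ of positive measure, which is impossible. So $\mathcal E$ is meagre. Since $U(f)\subset\{Vf<\infty\}$ by Lemma 1(a), the proof is complete. ∎

**Proof of Corollary 1.** If (4) fails, apply Proposition 2 with $a_n=1/(n+1)$.

Suppose that (4) holds. The measure $\nu$ and the constant in (10) do not depend on the bandwidths. We may therefore apply (10) to an increasing sequence of finite sets $\{1=a_0>\dots>a_m\}$ whose union is dense in $(0,1]$. By monotone convergence, for $\nu$-almost every $x$ the function $h\mapsto Q_hf(x)$ has finite variation on this union.

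For $\nu$-almost every $x$ this function is also continuous, because $F'(x)$ exists and is finite (see the proof of Lemma 1). Its variation on $(0,1]$ is then finite. The assertion on dimension follows from (9) as before. ∎

### References

[1] J. Bourgain, *On the radial variation of bounded analytic functions on the disc*, Duke Math. J. 69 (1993), 671–682.

[2] J. Bourgain, *Boundedness of variation of convolution of measures*, Mat. Zametki 54 (1993), no. 4, 24–33 (in Russian); English transl.: Math. Notes 54 (1993), 995–1001.

[3] J. Fromherz, *Variational estimates for nonnegative harmonic functions*, arXiv:2607.26663.

[4] J. Fromherz, P. F. X. Müller and K. Riegler, *Bounding radial variation of positive harmonic functions on Lipschitz domains*, arXiv:2501.18273.

[5] P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators*, Ann. Statist. 43 (2015), 769–784.

[6] P. W. Jones, *A complete bounded complex submanifold of $\mathbb C^3$*, Proc. Amer. Math. Soc. 76 (1979), 305–306.

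[7] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[8] S. Mazurkiewicz, *Sur l'intégrale $\int_0^1\frac{f(x+t)+f(x-t)-2f(x)}{t}\,dt$*, Studia Math. 3 (1931), 114–118.

[9] D. McLeish, *A general method for debiasing a Monte Carlo estimator*, Monte Carlo Methods Appl. 17 (2011), 301–315.

[10] P. A. Mozolyako, *On the definition of B-points*, Zap. Nauchn. Sem. POMI 355 (2008), 219–236 (in Russian).

[11] P. Mozolyako and V. P. Havin, *Boundedness of a variation of the positive harmonic function along the normals to the boundary*, St. Petersburg Math. J. 28 (2017), 345–375.

[12] P. F. X. Müller and K. Riegler, *Radial variation of positive harmonic functions on Lipschitz domains*, arXiv:2003.07176.

[13] N. Nadirashvili, *Hadamard's and Calabi–Yau's conjectures on negatively curved and minimal surfaces*, Invent. Math. 126 (1996), 457–465.

[14] M. D. O'Neill, *Vertical variation of harmonic functions in upper half spaces*, Colloq. Math. 87 (2001), 1–12.

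[15] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. 63 (2015), 1026–1043.

[16] M. Rosenblatt, *Remarks on some nonparametric estimates of a density function*, Ann. Math. Statist. 27 (1956), 832–837.

[17] W. Rudin, *The radial variation of analytic functions*, Duke Math. J. 22 (1955), 235–242.

[18] T. Rychlik, *A class of unbiased kernel estimates of a probability density function*, Appl. Math. (Warsaw) 22 (1995), 485–497.
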